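# The Price of Queue Dependence in Partially-Controllable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for partially-controllable networks presuppose that the network can be stabilized. We determine what loads and topology alone can guarantee. In our model, traffic enters at controllable nodes. Uncontrollable nodes are work-conserving, send one packet per slot, and release each packet after a bounded expected number of transmissions. Their routing and scheduling are otherwise unknown and may depend on the whole history.

We show that each strongly connected component of uncontrollable nodes must be counted as a single server. First, we give an algorithm, Log-Price MaxWeight (LPMW), that knows the topology but not the uncontrollable policy, and drops no packets. It is stable whenever every static mixture of the policy's routing choices can be served with slack $\epsilon$ and with total load at most one on each component. Second, for every graph and all loads summing to more than one on a component, there are routes (possibly revisiting nodes), link rates and a queue-dependent policy that no controller can stabilize. The guaranteed fraction of the static capacity is therefore exactly $1/\kappa$, where $\kappa$ is the size of the largest component. Third, the backlog of LPMW is $e^{O(1/\epsilon)}$. Backlog $e^{\Omega(1/\epsilon)}$ can be forced by one uncontrollable node with $O(1/\epsilon)$ queues, even when its policy is known.

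## I. Introduction

In a fully controllable network, stability is a matter of loads. If the traffic can be routed without exhausting any resource, BackPressure stabilizes the network [1]. Many operators, however, manage only an overlay, while the other nodes follow policies of their own.

Liang and Modiano [2] formulated this setting and separated two cases. For queue-agnostic uncontrollable policies they proposed the low-complexity Tracking-MaxWeight algorithm. For queue-dependent policies they proposed a reinforcement learning algorithm, TUCRL. It drops packets, plans over a state space that is exponential in the number of queues, and assumes that a stabilizing controller exists.

This leaves three questions. When does a stabilizing controller exist? Which nodes must be controllable for one to exist? Must it learn how the other nodes react to queue lengths?

An example shows that the usual load condition does not answer the first question. Place $n$ uncontrollable nodes on a directed ring. Flow $i$ enters at node $i+1$, travels around the ring on fast links, and leaves at node $i$ on a slow link. Under full control, all $n$ slow links can work at once. But a node that is busy on its slow link can hold up all transit traffic, and so starve the others. We will see that a work-conserving policy can gather nearly all packets into one convoy that moves from node to node. Essentially one slow link then works at a time, however the packets are injected.

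We prove that pooling of this kind is the only throughput loss, beyond that of the worst static routing, that queue dependence can force.

### A. Related Work

Jones et al. [3] studied overlay placement over a shortest-path underlay. Paschos and Modiano [4] allowed any work-conserving scheduling, with fixed and non-overlapping tunnels. Rai et al. [5] allowed overlapping fixed routes, but assumed a universally stable scheduler. The works [6], [7] treat adversarial uncontrollable nodes, assuming that in hindsight some control would have kept the backlog small. The learning methods for unbounded queues in [8], [9] assume a known stabilizing policy, or stability throughout a class of policies. Here we derive stabilizability from static loads, and allow both routing and scheduling to react to the queues.

Instability of work-conserving networks below nominal capacity goes back to Kumar and Seidman [10] and Rybko and Stolyar [11]. Bramson [12] obtained it at arbitrarily small loads, while feedforward networks with static routing are stable [13]. Our ring extends the two-station example of [11], and the underlying idea is that of a virtual station [14], [15]. The new feature is that an entire component, of any size and shape, collapses to one server against every feedback control of the arrivals.

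Our stability condition has the form of Blackwell's approachability condition [16], whose relation to MaxWeight is described in [17]. Blackwell's player sees each outcome at once. Ours sees it only after a queueing delay that its own errors create. Slowly varying weights [18], backlog-dependent frames [19] and the tracking of prediction errors [2] have all been used before, and we borrow these ideas.

### B. Our Contributions

All results concern the model of Section II.

First, LPMW is stable whenever every static routing in the policy's *envelope* can be served, with slack, when each component counts as one server (Theorem 1). If the uncontrollable nodes induce an acyclic graph, an adaptive policy is thus no worse for throughput than the worst static routing in its envelope. LPMW solves at most one MaxWeight problem per slot and keeps no model of the queueing dynamics.

Second, the pooled load condition cannot be relaxed on any graph (Theorem 2). The full static capacity is guaranteed exactly when the controllable nodes form a feedback vertex set (Corollary 2).

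Third, queue dependence can be costly in delay even without cycles. On a family of networks with one uncontrollable node and $O(1/\epsilon)$ queues, the optimal backlog at slack $\epsilon$ is $e^{\Theta(1/\epsilon)}$ (Theorem 3).

## II. System Model

Time is slotted and the network starts empty. Let $\mathcal O$ be the finite set of queues at controllable nodes. Let $\mathcal K$ be the set of $K$ queues at the $N$ uncontrollable nodes. A queue holds one class of packets, such as one flow at one step of its route. The symbol $\partial$ denotes delivery. We write $\mathbf Q(t)$ for the queue lengths, $|\mathbf Q(t)|$ for their sum, and $\mathcal H_t$ for the history before slot $t$.

**Controllable nodes.** As in [2], the operator sees $\mathbf Q(t)$ and a network event $\omega_t$ before acting. The events are i.i.d., and $\omega_t$ is independent of $\mathcal H_t$. The event determines the arrivals $a_o(t)$ to the queues $o\in\mathcal O$. These have means $\lambda_o$ and satisfy $\sum_o a_o(t)\le D$ for an integer $D\ge1$.

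The event also determines a set $\mathcal F_{\omega_t}$ of actions. An action $f$ moves an integer number $f_{oj}\ge0$ of packets from $o\in\mathcal O$ to $j\in\mathcal O\cup\mathcal K\cup\{\partial\}$, with $\sum_{o,j}f_{oj}\le D$. Decreasing entries of an action gives another action. No queue may send more than it holds. A packet moved into $\mathcal K$ is *injected*.

**Uncontrollable nodes.** In each slot, every nonempty uncontrollable node picks one nonempty queue and transmits its head packet. At the start of the next slot that packet is in some $j\in\mathcal K\cup\mathcal O\cup\{\partial\}$. A failed transmission leaves it where it was. The choice of queue and the law of the outcome may depend on the history, the time and $\omega_t$. The operator observes the outcomes at the end of the slot. A router with independent output links can be modeled as several nodes.

A policy is *memoryless* if the queues served and the outcome laws are fixed functions of the current queue lengths. This is the kind of queue dependence considered in [2].

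**Definition 1.** An *envelope* of the uncontrollable policy is a product $\mathcal P=\prod_{c\in\mathcal K}\mathcal P_c$ of nonempty compact convex sets of outcome laws with the following property. Under any controller, the law of the outcome at $c$, given $\mathcal H_t$ and given that $c$ is served in slot $t$, lies in $\mathcal P_c$. An element $p=(p_{cj})\in\mathcal P$ is a *static routing*.

For fixed or randomized routes over independent lossy links, each $\mathcal P_c$ can be a single point. If a node chooses among several links according to the queue lengths, $\mathcal P_c$ can be the convex hull of their outcome laws. The operator does not know $\mathcal P$.

**Assumption 1.** Under every $p\in\mathcal P$, a packet in any queue of $\mathcal K$ leaves $\mathcal K$ after at most $H$ transmissions in expectation.

This assumption is in force throughout. It limits transmissions, and places no limit on waiting times.

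**Topology.** The operator knows a directed graph $G$ on the uncontrollable nodes that contains every link between them used by a routing in $\mathcal P$. A *component* is a strongly connected component of $G$. There are $m$ components, and the largest has $\kappa$ nodes. The *level* $k(S)$ of a component $S$ is the largest number of components met by a path that ends in $S$. Let $h$ be the largest level. Links between different components lead to higher levels.

**Static regions.** Let $\bar{\mathcal F}$ be the polytope of mean actions obtainable by choosing randomly from $\mathcal F_\omega$ after seeing $\omega$. Under a static routing $p$, consider a packet that starts in $c$. Let $g^p_{ci}$ be its expected number of transmissions at node $i$ before it leaves $\mathcal K$, and let $r^p_{co}$ be the probability that it leaves into $o$. For $f\in\bar{\mathcal F}$, the load of node $i$ and the net outflow of queue $o$ are
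$$
\rho_i(f,p)=\sum_{o,c}f_{oc}\,g^p_{ci},\qquad 
\mu_o(f,p)=\sum_j f_{oj}-\sum_{o'}f_{o'o}-\sum_{o',c}f_{o'c}\,r^p_{co}.
$$
Define
$$
\begin{aligned}
\Lambda(p)&=\{\lambda:\ \exists f\in\bar{\mathcal F},\ \mu(f,p)\ge\lambda,\ \rho_i(f,p)\le1\text{ for all }i\},\\
\Lambda^{\rm pool}(p)&=\Big\{\lambda:\ \exists f\in\bar{\mathcal F},\ \mu(f,p)\ge\lambda,\ \sum_{i\in S}\rho_i(f,p)\le1\text{ for all components }S\Big\}.
\end{aligned}
$$
The first is the usual capacity region for routing $p$ when all scheduling is controllable [1], [20]. Put $\Lambda=\bigcap_{p\in\mathcal P}\Lambda(p)$, the *static capacity*, and $\Lambda^{\rm pool}=\bigcap_{p\in\mathcal P}\Lambda^{\rm pool}(p)$. Scaling $f$ shows that
$$
\beta\Lambda\subseteq\Lambda^{\rm pool}\subseteq\Lambda\qquad\text{for }0<\beta\le1/\kappa. \tag{1}
$$
We say that $\lambda$ has *slack* $\epsilon>0$ in a region if $\lambda+\epsilon\mathbf 1$ belongs to it.

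**Definition 2.** The network is *stable* if $\overline Q:=\limsup_{t}\frac1t\sum_{s<t}\mathbb E|\mathbf Q(s)|$ is finite. It *diverges* if $\liminf_t\mathbb E|\mathbf Q(t)|/t>0$.

The following necessary condition is standard.

**Lemma 1.** If the outcome laws are always $p$ and $\lambda\notin\Lambda(p)$, the network diverges under every controller.

*Proof.* Suppose $\mathbb E|\mathbf Q(t)|/t\to0$ along a subsequence. Along a further subsequence, the time-averaged expected actions converge to some $f\in\bar{\mathcal F}$, and the transmission rates of all queues converge. Flow balance in $\mathcal K$ shows that node $i$ transmits at rate $\rho_i(f,p)$, so $\rho_i(f,p)\le1$. Flow balance in $\mathcal O$ gives $\mu(f,p)=\lambda$. Hence $\lambda\in\Lambda(p)$. ∎

## III. Arbitrary Work-Conserving Policy

### A. Challenges

The flow $f$ in the definition of $\Lambda^{\rm pool}$ may depend on $p$, and no single $f$ need work for every $p$. For example, take three bottlenecks of rate $s$ and three entry queues, where entry $e$ can be steered to either bottleneck other than $e$. Fixed injection rates are safe against all routings only up to a total of $3s/2$. Every static routing admits $2s$, by linear programming duality: some entry always costs at most the second largest bottleneck price. The controller therefore has to react to the routing.

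Its feedback, however, is late. The uncontrollable nodes can decide what a packet costs long after it has been injected. So the controller knows the unfinished work in a component only up to a constant factor, and a price proportional to the backlog may be wrong by that factor.

We use prices that are logarithmic in the backlog, which turns this factor into a small additive error. Each level is priced on its own range of backlogs, so that packets still upstream also change the work by only a constant factor.

### B. Log-Price MaxWeight Algorithm

Let $U_S(t)$ be the number of packets in component $S$, and let $[z]_0^b=\min\{b,\max\{0,z\}\}$. For an integer $b\ge1$ and $B=2^b$, the price of $S$ is
$$
w_S(t)=\frac Db\Big[\lfloor\log_2U_S(t)\rfloor-(k(S)-1)\,b\Big]_0^b, \tag{2}
$$
with $w_S(t)=0$ if $S$ is empty. It rises from $0$ to $D$ as the backlog rises from $B^{k(S)-1}$ to $B^{k(S)}$.

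LPMW works in frames, each of which starts and ends with $\mathcal K$ empty. It keeps an estimate $\widehat V_c(w)$ of the cost of injecting a packet into $c$ when the price vector is $w$.

---

**Algorithm 1: Log-Price MaxWeight (one frame)**

1. **Initialize.** Let $X=\sum_oQ_o$ and $X'=\max\{X,1\}$. Set
$$x_o=Q_o/X',\quad x_\partial=0,\quad b=\max\Big\{1,\Big\lfloor\frac{\log_2X'}{h+5}\Big\rfloor\Big\},\quad B=2^b,\quad T=B^{h+3}.$$
Set $\widehat V_c(w)=0$ for $c\in\mathcal K$. For $j\in\mathcal O\cup\{\partial\}$, keep $\widehat V_j(w)=x_j$ throughout.

2. **Run $B$ rounds**, each consisting of steps (a)–(c).

   (a) **Active slots.** In each of $T$ slots, compute $w=w(t)$ from (2). If some $w_S=D$, send nothing. Otherwise take an action $f\in\mathcal F_{\omega_t}$ that respects the backlogs and maximizes
$$\sum_{o,j}f_{oj}\big(x_o-\widehat V_j(w)\big). \tag{3}$$
Tag each packet injected into $c$ with $(c,w)$.

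   (b) **Flush.** Send nothing until $\mathcal K$ is empty.

   (c) **Update.** If a packet with tag $(c,w)$ was transmitted $R_S$ times in each component $S$ and left $\mathcal K$ into $j$, its cost is $Y=\sum_Sw_SR_S+x_j$. For each tag, sum over this round's packets with that tag and set
$$\widehat V_c(w)\leftarrow\widehat V_c(w)+\frac1{DT}\sum\big(Y-\widehat V_c(w)\big). \tag{4}$$

---

The algorithm does not use $\lambda$, $\epsilon$, $H$ or $\mathcal P$.

### C. Performance of the LPMW Algorithm

**Theorem 1.** Let the uncontrollable policy have an envelope satisfying Assumption 1, and let $\lambda$ have slack $\epsilon$ in $\Lambda^{\rm pool}$. Then the network is stable under LPMW, and
$$\overline Q\le K^{4h+20}\,e^{C/\epsilon},$$
where $C$ is bounded by a polynomial in $N$, $D$ and $H$.

*Proof.* We show that the prices (2) are close to the gradient of a convex function of the true unfinished work, although that work is known only in hindsight. We then bound the errors of (4) and compute the drift over a frame. The details are in Appendix A. ∎

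If $G$ is acyclic, then $\Lambda^{\rm pool}=\Lambda$. Together with Lemma 1 this gives an exact statement.

**Corollary 1.** Let $G$ be acyclic. If $\lambda$ has slack in $\Lambda$, then LPMW is stable against every policy with envelope $\mathcal P$. If $\lambda\notin\Lambda$, then some policy with that envelope makes the network diverge under every controller.

The guarantee adapts to the policy, since it holds for the policy's smallest envelope. It remains a worst case within that envelope: a helpful policy may support rates outside $\Lambda$, and we make no claim about those.

**Complexity of LPMW.** An active slot needs $m$ prices, at most $K$ table lookups, and one MaxWeight problem over the controllable nodes. Only tags that have occurred need to be stored. There are at most $K(b+1)^m$ tags, and $b$ is logarithmic in the backlog.

## IV. Worst-Case Queue-Dependent Policy

The lower bounds in this section use memoryless policies. They hold against controllers that know the policy and observe every queue.

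### A. Throughput

**Theorem 2.** Let $G$ be any directed graph, and let $S$ induce a strongly connected subgraph of it. Let $\rho_i\in(0,1)$, $i\in S$, satisfy $\sum_{i\in S}\rho_i>1$. Then there is a network on $G$, with an attached controllable source, fixed routes, fixed link success probabilities and Bernoulli arrivals, such that:

1. Each node $i\in S$ has load at most $\rho_i$, and the other uncontrollable nodes carry no traffic. Moreover, $\lambda$ has slack in $\beta\Lambda$ for every $\beta>\max_i\rho_i$.
2. Under some memoryless work-conserving scheduling policy, the network diverges under every controller.

If a directed cycle has vertex set $S$, the routes can be chosen to visit no node twice.

*Proof.* We wind the ring of Section I along a closed walk through $S$. A potential function shows that almost every packet joins a single convoy. The details are in Appendices B and C. ∎

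Say that $G$ *guarantees* a fraction $\beta\in(0,1]$ if every network on $G$, with any policy allowed in Section II, can be stabilized whenever $\lambda$ has slack in $\beta\Lambda$.

**Corollary 2.** $G$ guarantees $\beta$ if and only if $\beta\le1/\kappa$.

*Proof.* If $\beta\le1/\kappa$, use (1) and Theorem 1. Otherwise, apply Theorem 2 to a largest component, with all $\rho_i$ equal to a number in $(1/\kappa,\beta)$. ∎

This settles the worst-case placement question, when traffic sources and destinations may attach anywhere. A set of controllable nodes guarantees the fraction $1/k$ exactly when its removal leaves no strongly connected component with more than $k$ nodes. It guarantees the full static capacity exactly when it meets every directed cycle.

### B. Backlog

**Theorem 3.** For every $0<\epsilon\le1/2700$ there is a network with one controllable queue, one uncontrollable node, $D=1$, $H=3$ and $K=\lceil1/(8\epsilon)\rceil+1$, and a memoryless policy for that node, with the following property. The arrival rate has slack $\epsilon$ in $\Lambda^{\rm pool}$, and every controller has
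$$\overline Q\ \ge\ \frac1{140}\,e^{1/(900\epsilon)}.$$

*Proof.* The node serves its packets in batches and draws the speed of each batch at random. Unless the backlog spreads over $\Omega(1/\epsilon)$ binary scales, too many transmission opportunities are lost. The policy's memory is then removed. The details are in Appendices B and D. ∎

On these networks Theorem 1 gives $\overline Q\le e^{O(1/\epsilon)}$, so LPMW attains the optimal order of $\log\overline Q$. In particular, no algorithm can replace the bound of Theorem 1 by a polynomial in $K$ and $1/\epsilon$.

## V. Conclusions

Against work-conserving uncontrollable nodes, the load condition that guarantees stabilizability counts each strongly connected component as one server. LPMW is stable under this condition without dropping packets or learning the queueing dynamics. The condition is tight on every graph, and exponential backlog can be unavoidable even without cycles.

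The results have limits. Theorem 1 does not cover exogenous arrivals at uncontrollable nodes. The policy in Theorem 2 reads all uncontrollable queues and exploits very unequal link rates, so local policies or equal rates may permit better guarantees. Theorem 3 lets the number of queues grow with $1/\epsilon$, and we have not determined the optimal backlog for a fixed network.

## Appendix A: Proof of Theorem 1

Below, $C$ denotes a constant bounded by a polynomial in $N,D,H$, which may change from line to line. Note that $h\le m\le N$. A packet that leaves $\mathcal K$ and is injected again counts as a new packet. We write $S(c)$ for the component containing queue $c$.

We begin with the worst-case cost of a packet.

**Lemma 2.** For all $x,w\ge0$ there are $p^*\in\mathcal P$ and a vector $V=V(x,w)$ with $V_o=x_o$, $V_\partial=0$ and
$$
V_c=w_{S(c)}+\sum_jp^*_{cj}V_j=w_{S(c)}+\max_{p_c\in\mathcal P_c}\sum_jp_{cj}V_j,\qquad c\in\mathcal K. \tag{5}
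$$
Moreover, $0\le V_c\le H\max_Sw_S+\max_ox_o$.

*Proof.* For $p\in\mathcal P$, let $V^p_c=\sum_S w_S\sum_{i\in S}g^p_{ci}+\sum_ox_or^p_{co}$. This solves the first equation of (5) with $p$ in place of $p^*$, and it obeys the stated bound. Let $P$ be the $\mathcal K\times\mathcal K$ block of $p$. By Assumption 1, $(I-P)^{-1}=\sum_nP^n$ exists, so $V^p$ is continuous in $p$.

Choose $p^*$ to maximize $\sum_cV^p_c$. If the second equation failed at some $c$, we could improve that row to obtain $p'\in\mathcal P$. Then $V^{p'}-V^{p^*}=(I-P')^{-1}\delta$ for some nonzero $\delta\ge0$, contradicting the choice of $p^*$. ∎

**Lemma 3.** For a packet in $\mathcal K$ at the start of slot $t$, let $R(t)$ be its number of transmissions from slot $t$ on. Then $\mathbb E[R(t)\mid\mathcal H_t]\le H$ and $\mathbb E[R(t)^2\mid\mathcal H_t]\le2H^2$.

*Proof.* Take $V=V(0,\mathbf 1)$, so that $V\le H$. By (5), the value of $V$ at the packet's location plus the number of its transmissions so far is a nonnegative supermartingale. Hence $\mathbb E[R(s)\mid\mathcal H_s]$ is at most $V$ at its location in slot $s$.

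Let $I_s$ indicate that the packet is transmitted in slot $s$. Using (5) once more, $\mathbb E[I_sR(s)\mid\mathcal H_s]\le H\,\mathbb E[I_s\mid\mathcal H_s]$. The second bound now follows from $R(t)^2\le2\sum_{s\ge t}I_sR(s)$. ∎

**Lemma 4.** Let $x\ge0$ with $\sum_ox_o=1$, and let $w\ge0$. Then $x\cdot\lambda+\epsilon\le D$, and
$$
\mathbb E_\omega\max_{f\in\mathcal F_\omega}\sum_{o,j}f_{oj}\big(x_o-V_j(x,w)\big)+\sum_Sw_S\ \ge\ x\cdot\lambda+\epsilon .
$$

*Proof.* Take $p^*$ from Lemma 2, and let $f\in\bar{\mathcal F}$ witness $\lambda+\epsilon\mathbf 1\in\Lambda^{\rm pool}(p^*)$. Then $x\cdot\lambda+\epsilon\le x\cdot\mu(f,p^*)\le D$. The expected maximum is at least
$$
\sum_{o,j}f_{oj}(x_o-V_j)=x\cdot\mu(f,p^*)-\sum_Sw_S\sum_{i\in S}\rho_i(f,p^*)\ge x\cdot\lambda+\epsilon-\sum_Sw_S.\qquad∎
$$

Now fix a frame, and condition on the history at its start. The number of packets at levels at most $k$ can increase only through injections. Injections occur only when $U_S<B^{k(S)}$ for every $S$. Therefore, at all times,
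$$
\sum_{S:\,k(S)\le k}U_S(t)\le(m+D)B^k. \tag{6}
$$
Every flush slot contains a transmission. By Lemma 3, (6) and Minkowski's inequality, the length of a flush has $L^2$ norm at most $CB^h$. The frame length $\tau$ thus satisfies
$$
0\le\mathbb E\tau-BT\le CB^{h+1},\qquad \mathbb E\tau^2\le C(BT)^2. \tag{7}
$$

Let $A_S(t)$ be the total number of transmissions in $S$ that the packets injected in slot $t$ will eventually receive. The next lemma is the main step.

**Lemma 5.** For each round and each component $S$,
$$\mathbb E\sum_{t\text{ active in the round}}w_S(t)\big(A_S(t)-1\big)\ge-CT/b.$$

*Proof.* Drop the subscript $S$ and put $k=k(S)$. Let $W(t)$ be the number of transmissions in $S$, from slot $t$ on, of the packets that are in $\mathcal K$ at the start of slot $t$. Let $s(t)$ be the number of transmissions in $S$ in slot $t$. Then
$$W(t+1)=W(t)-s(t)+A(t),\qquad W(t)\ge U(t),$$
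and $W=0$ at the start of the round. Although $W(t)$ depends on the future, the inequalities (8) and (9) below hold on each sample path.

Define
$$\psi(z)=\frac Db\big[\log_2z-(k-1)b\big]_0^b,\qquad\psi(0)=0,\qquad\varphi(z)=\int_0^z\psi.$$
The function $\psi$ is nondecreasing, and $w(t)\le\psi(U(t))\le w(t)+D/b$. For $z'\ge z>0$ we also have $\psi(z')-\psi(z)\le(D/b)\log_2(z'/z)$.

Suppose $w(t)>0$. Then $U(t)\ge2$, and $s(t)\ge1$ by work conservation. Hence
$$\varphi(W(t))-\varphi(W(t)-s(t))\ge\psi(W(t)-1)\ge\psi(U(t)/2).$$
This gives
$$
\varphi(W(t)-s(t))\le\varphi(W(t))-w(t)+D/b, \tag{8}
$$
which also holds trivially if $w(t)=0$.

Next put $U^*=\max\{U(t),B^{k-1}\}$. Since $\psi(U^*)=\psi(U(t))$ and $\log_2z\le z$,
$$
\begin{aligned}
\varphi(W(t+1))-\varphi(W(t)-s(t))&\le A(t)\,\psi(W(t+1))\\
&\le A(t)\Big(w(t)+\frac Db+\frac Db\cdot\frac{W(t+1)}{U^*}\Big).
\end{aligned}\tag{9}
$$

At most $D$ packets contribute to $A(t)$. A packet contributing to $W(t+1)$ was in $S$ at time $t$, was at a lower level, or was injected in slot $t$. By (6) there are at most $(m+2D+1)U^*$ such packets. Lemma 3, with the Cauchy–Schwarz inequality for each pair of packets, gives
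$$
\mathbb E[A(t)\mid\mathcal H_{t+1}]\le DH,\qquad 
\mathbb E[A(t)W(t+1)\mid\mathcal H_{t+1}]\le2DH^2(m+2D+1)\,U^*.
$$
Adding (8) and (9) therefore yields
$$\mathbb E\big[\varphi(W(t+1))-\varphi(W(t))\big]\le\mathbb E\big[w(t)(A(t)-1)\big]+C/b.$$
Sum over the $T$ active slots and use $\varphi\ge0=\varphi(0)$. ∎

Let $Z=K(b+1)^m$ be the number of possible tags.

**Lemma 6.** In every round,
$$\mathbb E\max_{c,w}\big(\widehat V_c(w)-V_c(x,w)\big)^+\le CZ/B.$$
Moreover, if $\widehat V$ denotes the estimate in force when a packet is injected, then
$$\mathbb E\sum_{\text{packets of the frame}}(Y-\widehat V)\le CZT.$$

*Proof.* Fix a tag $(c,w)$ and put $V=V(x,w)$, so that $0\le V\le DH+1$. Let $e_r$ be the value of $\widehat V_c(w)-V_c$ after $r$ rounds. Then $e_0\le0$. If $n_r\le DT$ packets carry the tag in round $r$, then (4) gives
$$
e_r=\Big(1-\frac{n_r}{DT}\Big)e_{r-1}+\xi_r,\qquad\xi_r=\frac1{DT}\sum(Y-V_c).
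$$
Thus $e_r^+\le e_{r-1}^++\xi_r^+$.

For one packet, $Y-V_c$ is the sum of $w_{S(c')}+V_j-V_{c'}$ over its transmissions $c'\to j$. By (5), the term for a transmission in slot $t$ is at most $V_j-\mathbb E[V_j\mid\mathcal H_t,\ c'\text{ is served}]$.

Sum these centered terms over the packets of round $r$ that carry the tag. The tag of each head packet is determined by $\mathcal H_t$, so the sums over individual slots are martingale differences. A slot contributes at most $N$ terms, and by Lemma 3 the expected total number of terms is at most $DTH$. The martingale therefore has second moment at most $N(DH+1)^2DTH$. Since $T\ge B^4$, we obtain $\mathbb E\xi_r^+\le C/\sqrt T\le C/B^2$.

Hence $\mathbb Ee_r^+\le C/B$ for all $r\le B$, and summing over tags proves the first claim. By (4), the sum in the second claim equals $DT\sum_{c,w}\widehat V_c(w)$, evaluated at the end of the frame. Each entry has mean at most $DH+1+C/B$. ∎

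**Drift over a frame.** Suppose $X\ge2^{h+5}$, so that $\sum_ox_o=1$ and $BT\le X/B$. Let $\Delta$ be the change of $(Q_o)_{o\in\mathcal O}$ over the frame. Let $\Gamma(t)$ be the value of (3) at the action taken in active slot $t$.

Every injected packet leaves $\mathcal K$ within the frame, into some $j$ with $x_j=Y-\sum_Sw_SR_S$. Consequently,
$$
\begin{aligned}
x\cdot\Delta={}&\sum_{t\text{ in frame}}x\cdot a(t)-\sum_{t\text{ active}}\Big(\Gamma(t)+\sum_Sw_S(t)\Big)\\
&+\sum_{\text{packets}}(Y-\widehat V)-\sum_{t\text{ active}}\sum_Sw_S(t)\big(A_S(t)-1\big).
\end{aligned}\tag{10}
$$

We claim that in every active slot
$$
\mathbb E\Big[\Gamma(t)+\sum_Sw_S(t)\Big]\ge x\cdot\lambda+\epsilon-CZ/B. \tag{11}
$$
Condition on $\mathcal H_t$. If some $w_S(t)=D$, the expression in brackets is at least $D\ge x\cdot\lambda+\epsilon$.

Otherwise, compare the action taken with the maximizer in Lemma 4. Delete from the latter all transmissions out of queues holding fewer than $D$ packets, which makes it feasible. Such a queue held at most $DBT$ packets at the start of the frame, so $x_o\le D/B$. The deletion thus costs at most $D^2/B$. Replacing $V$ by $\widehat V$ costs at most $D\max_{c,w}(\widehat V_c(w)-V_c(x,w))^+$. Lemmas 4 and 6 now give (11).

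The first sum in (10) has mean $(x\cdot\lambda)\mathbb E\tau$, by Wald's identity. Combining (7), (11) and Lemmas 5 and 6, we get
$$\mathbb E[x\cdot\Delta]\le BT\,(-\epsilon+C/b+CZ/B).$$

Let $\Phi=\frac12\sum_oQ_o^2$. Its change over the frame is $\Delta\Phi=X\,x\cdot\Delta+\frac12\|\Delta\|_2^2$, and $\|\Delta\|_1\le3D\tau$. By (7) and $BT\le X/B$,
$$
\mathbb E\,\Delta\Phi\le X\,BT\,(-\epsilon+C_1/b+C_1Z/B)
$$
for a constant $C_1$ of the same kind as $C$. Put
$$b_0=\big\lceil\max\{64m^2,\ 4\log_2K,\ 4C_1/\epsilon\}\big\rceil,\qquad X_0=2^{(h+5)b_0}.$$
If $X\ge X_0$, then $b\ge b_0$. Since $\log_2(b+1)\le2\sqrt b$, we have $Z\le2^{b/2}$, and so $Z/B\le1/b$. Hence
$$
\mathbb E\,\Delta\Phi\le-\frac\epsilon2X\,BT\qquad\text{if }X\ge X_0. \tag{12}
$$

**Average backlog.** Let $J=\sum_{t\text{ in frame}}|\mathbf Q(t)|$, so that $J\le X\tau+D\tau^2$. If $X\ge X_0$, then (7) gives $\mathbb EJ\le C_2X\,BT$ for a constant $C_2\ge1$. If $X<X_0$, then $BT\le X_0$, and both $\mathbb EJ$ and $\mathbb E\,\Delta\Phi$ are at most $CX_0BT$. Using (12) and $\epsilon\le D$, every frame satisfies
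$$
\mathbb E\Big[\Delta\Phi+\frac{\epsilon}{2C_2}J\Big]\le CX_0\,BT\,\mathbf 1\{X<X_0\}.
$$

Sum this over the frames that start before slot $t$. The terms $BT\,\mathbf 1\{X<X_0\}$ add up to at most $t+X_0$. Since $\Phi\ge0$ and $\Phi$ starts at zero,
$$\sum_{s<t}\mathbb E|\mathbf Q(s)|\le CX_0(t+X_0)/\epsilon.$$
Thus $\overline Q\le CX_0/\epsilon\le K^{4h+20}e^{C/\epsilon}$. ∎

## Appendix B: Removing Memory

Both lower bounds first construct a policy with memory. The following lemma removes it, in the spirit of positional strategies for mean-payoff games [21]. Let $q$ be the vector of uncontrollable queue lengths.

**Lemma 7.** Consider a work-conserving policy that acts on the basis of $q$, an auxiliary state $z$ and fresh coin tosses. Let $\zeta$ be a score determined by $q$ and the transmissions and outcomes of the slot. Suppose that $\Psi(q,z)\in[0,\infty]$ attains its minimum over $z$ for every $q$, and that this minimum is zero at $q=0$. Suppose also that, whatever the controller does in the slot,
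$$\mathbb E\big[\zeta+\Psi(q',z')\mid q,z\big]\le\Psi(q,z), \tag{13}$$
where primes denote the next state. Then some memoryless work-conserving policy satisfies $\sum_{s<t}\mathbb E\zeta(s)\le0$ for every $t$ and every controller.

*Proof.* Let $\Psi^*(q)=\min_z\Psi(q,z)$, and fix a minimizer $z^*(q)$. In state $q$, act as the given policy would in state $(q,z^*(q))$. Then
$$\mathbb E[\zeta+\Psi^*(q')]\le\mathbb E[\zeta+\Psi(q',z')]\le\Psi^*(q).$$
Sum over slots, using $\Psi^*\ge0=\Psi^*(0)$. ∎

In both applications, the outcomes and coin tosses of a slot are independent of that slot's network event and controllable action. The coins affect only the outcome law.

## Appendix C: Proof of Theorem 2

**The network.** Let $n=|S|\ge2$. Take a closed walk $v_0,\dots,v_{L-1}$ in $S$ that visits every node of $S$, with indices modulo $L$. Use a cycle if one exists. For each $i\in S$, fix $e_i$ with $v_{e_i}=i$. Let $\theta>0$ be small and put $\eta=n\theta$.

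Flow $i$ visits $v_{e_i+1},\dots,v_{e_i+L}=i$, with a separate queue for each of these $L$ steps. The first $L-1$ steps are *fast* and always succeed. Each attempt at the last step delivers the packet with probability $\theta$. Assumption 1 holds with $H=L+1/\theta$.

The source has one queue per flow. In each slot, with probability $\eta$, it may inject one packet of any flow. At most one packet arrives per slot, and it belongs to flow $i$ with probability
$$\lambda_i=\theta(\rho_i-Ln\theta).$$
Node $i$ has load at most $\lambda_i/\theta+L\sum_j\lambda_j\le\rho_i$, and $\sum_i\lambda_i<\eta\max_i\rho_i$. This proves part 1.

**The convoy.** A packet of flow $i$ with $r$ fast steps left has *position* $e_i-r$ modulo $L$. It is *ripe* if $r=0$. The auxiliary state divides the packets in $\mathcal K$ into a *convoy*, a set of *strays*, and at most one *newcomer*. Packets in the same queue are interchangeable, so these labels are only bookkeeping.

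Each convoy packet has an integer *coordinate* $y$, congruent to its position, and a *target* $y+r$. We require the convoy to be *ordered*: if one packet has a smaller target than another, its coordinate is at least as large.

A convoy packet is *free* if it is not ripe and no convoy packet with the same coordinate has a smaller target. The convoy is *parked* if it is nonempty and has no free packet. Three facts follow from these definitions.

- All ripe convoy packets have the same coordinate, because the convoy is ordered.
- At each occupied coordinate, a packet with the smallest target is free or ripe. Hence all packets of a parked convoy share one coordinate $y^*$.
- The convoy stays ordered if any set of free packets advances by one step, or if packets are removed.

A newcomer is allowed only when the convoy is parked, and only if one of the newcomer's later positions is $y^*$ modulo $L$.

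Each node transmits the first available of the following: the newcomer, a free packet, a ripe convoy packet, a stray. Ties are broken by a fixed rule. By the second fact, this policy is work-conserving.

**The potential.** Put $\alpha=\eta+\theta$ and
$$\Psi=\#\{\text{strays}\}+\alpha\sum_{\text{convoy and newcomer}}r.$$
For fixed $q$ this takes finitely many values, so its minimum is attained. Let $d$ be the number of deliveries in a slot. We specify how the labels are updated, and bound $\mathbb E[d+\Delta\Psi]$.

Delivering a stray contributes zero. By the first fact, at most one node transmits a ripe convoy packet, so convoy deliveries have mean at most $\theta$. There are three cases.

1. *The convoy has a free packet.* Then there is no newcomer, and at least one free packet advances. An injected packet becomes a stray. The bound is $\theta-\alpha+\eta\le\theta$.

2. *There is a newcomer.* It advances, and an injected packet becomes a stray. If a convoy packet is delivered, the newcomer becomes a stray. Otherwise the convoy remains parked, and the newcomer joins it at coordinate $y^*$ if it has reached that position. The bound is $\theta-\alpha+\eta+\theta=\theta$.

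3. *The convoy is parked or empty, and there is no newcomer.* If an injection and a convoy delivery both occur, the new packet becomes a stray. This has probability at most $\eta\theta$. Otherwise, an injected packet forms the convoy if the convoy is empty. If the convoy is parked, the packet joins it at once or becomes the newcomer. This is possible because its $L$ positions cover all residues. The bound is $\theta+\eta\theta+\eta\alpha L$.

Thus (13) holds with $\zeta=d-\bar d$, where
$$\bar d=\theta+\theta^2\big(n+n(n+1)L\big).$$
By Lemma 7, some memoryless policy delivers at most $\bar d\,t$ packets in expectation in $t$ slots, under every controller. Therefore
$$
\frac{\mathbb E|\mathbf Q(t)|}{t}\ge\sum_i\lambda_i-\bar d=\theta\Big(\sum_{i\in S}\rho_i-1\Big)-O(\theta^2),
$$
which is positive for small $\theta$. ∎

## Appendix D: Proof of Theorem 3

**The network.** Let $n=\lceil1/(8\epsilon)\rceil$. The controllable queue has Bernoulli arrivals of rate $\lambda=\frac14-2\epsilon$. Its link is ON with probability $\frac12$ in each slot, independently. In an ON slot it may inject one packet into any of the queues $c=0,\dots,n$ of the uncontrollable node.

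Put $u_c=c/n$. The set $\mathcal P_c$ has one law for each $\sigma\in[1,3]$. Under this law a transmission succeeds with probability $1/\sigma$. On success, the packet is delivered with probability
$$\frac{2+u_c(\sigma-2)}4,$$
and otherwise it returns to the controllable queue. All outcome probabilities are affine in $1/\sigma$, so $\mathcal P_c$ is a segment. Assumption 1 holds with $H=3$.

**Slack.** A static routing is a choice of $\sigma_0,\dots,\sigma_n$. The constraints are $\sum_cf_c\le\frac12$ and $\sum_cf_c\sigma_c\le1$, and the net outflow is $\mu=\frac14\sum_cf_c\big(2+u_c(\sigma_c-2)\big)$.

If $\sigma_0\le2$, take $f_0=\frac12$. If $\sigma_n\ge2$, take $f_n=1/\sigma_n$. In both cases $\mu=\frac14$.

Otherwise, some $c$ has $\sigma_c\ge2\ge\sigma_{c+1}$. Choose $f_c+f_{c+1}=\frac12$ with $f_c(\sigma_c-2)+f_{c+1}(\sigma_{c+1}-2)=0$. The load is then one, and
$$\mu=\frac14+\frac{f_{c+1}(\sigma_{c+1}-2)}{4n}\ge\frac14-\frac1{8n}\ge\lambda+\epsilon.$$
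So $\lambda$ has slack $\epsilon$ in $\Lambda^{\rm pool}$.

**A policy with memory.** The node works in cycles. At the start of a cycle, all packets present form a batch, and a fair coin selects $\sigma=1$ or $\sigma=3$. The node serves the whole batch with this $\sigma$, in order of queue index. Later packets wait for the next cycle. An empty batch gives a cycle of one idle slot. The auxiliary state consists of the remaining batch and the coin.

Let $U(s)$ be the backlog of the node, and set
$$\ell=\frac1{900\epsilon}\ge3,\qquad B=\tfrac23e^{\ell-2},\qquad\gamma=3\epsilon=\frac1{300\ell}.$$
Give the controller an unlimited supply of packets, and let it see the auxiliary state. We claim that for every such controller and every bounded stopping time $t$,
$$
\mathbb E[\text{deliveries before }t]\le\Big(\frac14-\gamma\Big)\mathbb Et+\frac{4\gamma}B\,\mathbb E\sum_{s<t}U(s). \tag{14}
$$

To prove this, let $M$ be the number of ON slots before $t$ without an injection. We may assume that every ON slot from $t$ onwards is used.

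Each packet's coin is tossed after its injection, so the packet is delivered on this visit with probability exactly $\frac12$. A packet still present at time $t$ has conditional delivery probability at least $\frac14$. The expected number of injections before $t$ is $\frac12\mathbb Et-\mathbb EM$. Hence
$$
\mathbb E[\text{deliveries before }t]\le\tfrac14\mathbb Et-\tfrac12\mathbb EM-\tfrac14\mathbb EU(t). \tag{15}
$$

Let $t'$ be the first cycle boundary at or after $t$. Then $\mathbb E(t'-t)\le3\,\mathbb EU(t)$, and so $\mathbb EU(t')\le4\,\mathbb EU(t)$. Call a cycle *small* if its batch size $\nu$ is at most $B$, and *large* otherwise. The mean length of a cycle is $2\nu$ if $\nu\ge1$, and $1$ if $\nu=0$.

Let $\phi(z)=z\ln z+z$ on $[0,3B/2]$, continued linearly with slope $\ell=2+\ln(3B/2)$. Then $\phi$ is convex, $\phi(0)=0$, and $\phi'\le\ell$.

Let $\nu'$ be the number of ON slots in a cycle. If $\nu\ge1$, its mean given the coin is $\nu/2$ or $3\nu/2$. By Jensen's inequality, $\mathbb E\phi(\nu')\ge\phi(\nu)$. If $1\le\nu\le B$, the same inequality gives
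$$
\mathbb E\phi(\nu')-\phi(\nu)\ge\tfrac12\phi(\nu/2)+\tfrac12\phi(3\nu/2)-\phi(\nu)=\nu\Big(\tfrac34\ln\tfrac32-\tfrac14\ln2\Big)\ge\frac\nu8.
$$
If $\nu=0$, the left side equals $\frac12$. So in every small cycle, the gain is at least $1/16$ of the mean cycle length.

The next batch size is $\nu'$ minus the number of unused ON slots, and each unused slot lowers $\phi$ by at most $\ell$. Sum over the cycles that start before $t$, and use $\phi(U(t'))\le\ell\,U(t')$. This yields
$$
\mathbb E[\text{time in small cycles}]\le16\ell\big(\mathbb EM+4\,\mathbb EU(t)\big).
$$

In a large cycle, $U(s)>B/2$ while the first $\lceil\nu/2\rceil$ packets are served. This accounts for at least half of the mean cycle length. Hence
$$
\mathbb E[\text{time in large cycles}]\le2\,\mathbb E\,\#\{s<t':U(s)>B/2\}\le\frac4B\,\mathbb E\sum_{s<t}U(s)+6\,\mathbb EU(t).
$$

Add the last two bounds and multiply by $\gamma$. Since $t\le t'$ and $\ell\ge3$,
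$$\gamma\,\mathbb Et\le\tfrac12\mathbb EM+\tfrac14\mathbb EU(t)+\frac{4\gamma}B\,\mathbb E\sum_{s<t}U(s).$$
Together with (15), this proves (14).

**A memoryless policy.** Let $d(s)$ be the number of deliveries in slot $s$, and put
$$\zeta(s)=d(s)-\tfrac14+\gamma-4\gamma U(s)/B.$$
Let $\Psi(q,z)$ be the supremum of $\mathbb E\sum_{s<t}\zeta(s)$, starting from $(q,z)$, over the controllers above and all bounded stopping times $t\ge0$. Then $\Psi\ge0$, and by (14) it vanishes at the empty state.

A slot has finitely many outcomes, so any first action can be followed by near-optimal continuations from each of them. This proves (13). For each $q$ there are finitely many $z$. Lemma 7 therefore gives a memoryless policy, whose laws lie in $\mathcal P$, such that for every controller of the actual network and every $t$,
$$
\lambda t-\mathbb E|\mathbf Q(t)|=\sum_{s<t}\mathbb Ed(s)\le\Big(\frac14-3\epsilon\Big)t+\frac{12\epsilon}B\sum_{s<t}\mathbb EU(s).
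$$

If $\overline Q=\infty$, there is nothing to prove. Otherwise $\mathbb E|\mathbf Q(t)|$ is bounded along a subsequence. Dividing by $t$ along it gives
$$\overline Q\ge\frac B{12}=\frac{e^{\ell}}{18e^2}\ge\frac1{140}\,e^{1/(900\epsilon)}.\qquad∎$$
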